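# Solvability of Stochastic Absolute Value Equations from a Single Observation

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider stochastic absolute value equations (SAVE) in $n\ge2$ variables whose data depend continuously on a connected set of scenarios and whose coefficient pairs are all $R_0$ pairs. We ask when one observed pair guarantees that every scenario is solvable. This happens exactly when the pair avoids one connected component of the set of $R_0$ pairs. A nonzero topological degree is sufficient, but in high dimension it is far from necessary. We prove that the set of $R_0$ pairs has $2^{(1+o(1))n^3}$ components. Moreover, $2^{(1+o(1))n^3}$ components have degree zero and yet consist entirely of pairs whose equations have $2^{(1-o(1))n}$ isolated solutions for every nonzero right-hand side. For compact scenario sets, one observation outside the exceptional component also yields the robustness bound for the expected residual minimization formulation.

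**Keywords** Stochastic absolute value equations · $R_0$ pair · Topological degree · Connected components · Expected residual minimization

## 1 Introduction

Given $A,B\in\Re^{n\times n}$ and $b\in\Re^n$, the absolute value equation (AVE) in the unknown $x\in\Re^n$ is

$$Ax+B|x|=b. \tag{1}$$

It contains the linear complementarity problem (LCP) as a special case [3, 9]. When the data depend on a random scenario $\omega\in\Omega$, one obtains the stochastic absolute value equation (SAVE)

$$A(\omega)x+B(\omega)|x|=b(\omega), \tag{2}$$

whose solution set for a fixed $\omega$ is denoted by $X^*(\omega)$. Du et al. [4] treated the case $B(\omega)=-I$. Following the approach of Chen and Fukushima [2] to the stochastic LCP, Tang and Zhou [15] studied the expected residual minimization (ERM) problem

$$\min_{x\in\Re^n}\ \Theta(x):=\mathbb E\big[\|A(\omega)x+B(\omega)|x|-b(\omega)\|^2\big]. \tag{3}$$

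They call $\{A,B\}$ an $R_0$ *pair* if $Ax+B|x|=0$ has only the zero solution. Under continuity and moment conditions, they show that (3) is solvable as soon as one observation with positive density is an $R_0$ pair. Their robustness result [15, Theorem 7] needs more: it takes every scenario to be an $R_0$ pair, and it assumes that every $X^*(\omega)$ is nonempty. This suggests a question. *If $\Omega$ is connected and every scenario is an $R_0$ pair, when does one observation guarantee that all the sets $X^*(\omega)$ are nonempty?*

Degree theory gives a sufficient condition. The degree of $x\mapsto Ax+B|x|$ is constant along continuous families of $R_0$ pairs, and a map of nonzero degree is onto. See Howe and Stone [7] and [3, Chap. 6] for the LCP, and Radons and Tonelli-Cueto [13] for the AVE. An individual LCP can have more solutions than its degree requires, as the superfluous matrices surveyed in [14] show. However, this says nothing about what survives a large deformation. For general continuous positively homogeneous maps, nothing beyond the degree survives: by Hopf's theorem, a map of degree zero can be deformed into one that is not onto without creating a nonzero root.

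We show that absolute value equations behave very differently. The contributions are as follows.

(i) For $n\ge2$, all $R_0$ pairs for which (1) can be unsolvable lie in one connected component of the set of $R_0$ pairs. An observation gives the above guarantee exactly when it lies outside this component (Theorem 1).

(ii) The number of components is $2^{(1+o(1))n^3}$, whereas the degree takes at most $2^{n+1}+1$ values. For large $n$, each degree $d$ with $|d|\le2^{n-Cn^{2/3}}$, including $d=0$, occurs on at least $2^{n^3-Cn^{8/3}}$ components, where $C$ is an absolute constant (Theorems 2 and 3).

(iii) Throughout the components constructed in (ii), equation (1) has at least $2^{n-Cn^{2/3}}$ isolated solutions for every $b\ne0$. No AVE has more than $2^n$. So an observation of degree zero can force almost the largest possible exponential number of solutions in every scenario with $b(\omega)\neq0$ (Corollary 1).

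(iv) If $\Omega$ is also compact, an observation as in (i) gives the robustness bound of [15] without assuming finiteness of $\Omega$, BD-regularity or solvability (Theorem 4).

The main work lies in (ii) and (iii). We know of no published estimate of the number of these components. The closest counts concern threshold functions [18], orientations arising from P-matrix LCPs [5], and signs of principal minors of symmetric matrices [1]. Our upper bound is a standard use of Warren's theorem [16], as is common in such counts. A count of sign patterns does not give the lower bound, because a principal minor can usually change sign without destroying the $R_0$ property. We therefore construct matrices from which no such escape is possible.

Several ingredients have precedents. Matrices with negative diagonal and positive off-diagonal entries are a classical source of large LCP degrees, cf. Howe [6]. Loewy [8] showed, under irreducibility and rank conditions, that the exact principal minors determine a matrix up to diagonal similarity and transposition. Our Lemma 6 is a local, approximate analogue that uses only their signs. Binary weights are a standard device of threshold logic [11], and Lemma 9 is in the spirit of small-cell estimates for hyperplane tessellations [12].

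Section 2 characterizes the observations that guarantee solvability. Section 3 constructs a class of special $R_0$ pairs, and Sect. 4 describes their components. Section 5 counts components, Sect. 6 returns to the ERM problem, and Sect. 7 concludes.

## 2 Certifying Observations for SAVE

Let $\mathcal R_n$ be the set of $R_0$ pairs of order $n\ge2$. It is open (see the proof of [15, Lemma 1]), so its components are open and path connected. The *degree* of an $R_0$ pair is the Brouwer degree of $x\mapsto Ax+B|x|$. It is the sum of the signs of the Jacobian determinants over the preimages of a regular value, and it is constant on each component.

We write $\mathbf 1$ for a vector of ones, $e_j$ for a coordinate vector, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. With $x^\pm:=(|x|\pm x)/2$, we have

$$Ax+B|x|=Px^+-Qx^-,\qquad P:=A+B,\quad Q:=A-B.$$

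We identify a matrix $M$ with the pair for which $P=I$ and $Q=M$. The equation $x^+-Mx^-=q$ is then the LCP $v=Mu+q$, $u,v\ge0$, $u^Tv=0$, with $u=x^-$ and $v=x^+$.

**Assumption A** The set $\Omega$ is a connected subset of a Euclidean space and carries a Borel probability measure. The data in (2) are continuous in $\omega$, and $\{A(\omega),B(\omega)\}\in\mathcal R_n$ for every $\omega\in\Omega$.

**Definition 1** A pair in $\mathcal R_n$ is *certifying* if every SAVE that satisfies Assumption A and has this pair as one of its scenarios has $X^*(\omega)\neq\emptyset$ for all $\omega\in\Omega$.

**Theorem 1** *Let $n\ge2$. All $R_0$ pairs for which (1) is unsolvable for some $b$ lie in a single component $\mathcal N_n$ of $\mathcal R_n$, which has degree zero. An $R_0$ pair is certifying if and only if it does not belong to $\mathcal N_n$.*

**Proof** Let $F(x)=Ax+B|x|$ come from an $R_0$ pair, and let $b\notin F(\Re^n)$. Then $b\ne0$. Consider

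$$F_\tau(x):=(1-\tau)F(x)-\tau b\mathbf 1^T|x|,\qquad 0\le\tau\le1.$$

If $F_\tau(x)=0$ with $x\neq0$, then $0<\tau<1$ and $F(x)$ is a positive multiple of $b$. By positive homogeneity, this contradicts the choice of $b$. So $\{A,B\}$ is joined in $\mathcal R_n$ to $\{0,-b\mathbf 1^T\}$. Since $\Re^n\setminus\{0\}$ is connected, all pairs of the latter form lie in one component $\mathcal N_n$. Their maps are not onto, so its degree is zero.

Under Assumption A all scenarios lie in one component. Hence every pair outside $\mathcal N_n$ is certifying. Conversely, join a pair in $\mathcal N_n$ to $\{0,-\mathbf 1\mathbf 1^T\}$ by a path in $\mathcal N_n$, parametrized by $\Omega=[0,1]$ and constant on $[1/2,1]$. With $b(\omega)=\mathbf 1$, every scenario $\omega\ge1/2$ is unsolvable. $\square$

It remains to find out whether the degree detects all certifying pairs, and what a certifying pair can guarantee.

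## 3 A Class of Special $R_0$ Pairs

In the constructions of Sects. 3–5, $n$ is sufficiently large. Each occurrence of $\mathrm{poly}$ denotes a positive quantity bounded by $Cn^C$, and all implied constants are absolute. Let $\Lambda$ be the power of two in $[4n,8n)$, and put

$$s:=\lceil(\log_2n)^2\rceil,\quad n_1:=\lceil n^{2/3}\rceil,\quad m:=n-4n_1,\quad h:=2^{-s}\Lambda,\quad \delta:=\sqrt h.$$

Then $1/h$ is an integer, and $\mathrm{poly}\cdot h^a\to0$ for every fixed $a>0$. Let $\Lambda_0:=\Lambda$ and $\Lambda_j:=(1+2^{-j})\Lambda$ for $1\le j\le s$, and let $\nu:=(\Lambda_0,\dots,\Lambda_s)^T$.

We form a tree on $\{1,\dots,n\}$ by attaching seven disjoint paths, called *legs*, to the centre $1$, each by one of its ends. The vertices receive weights $\lambda_i$ as follows.

- Three legs, each with at least two vertices, form together with the centre the *core* $K$, where $|K|=m$. A fourth, *auxiliary*, leg has $n_1$ vertices. All these vertices are *light* and have weight $1$.
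- The other three legs are *heavy* and have $n_1$ vertices each. In each of them we *mark* $100s(s+1)$ vertices, no two adjacent and none adjacent to the centre. For each $j=0,\dots,s$, exactly $100s$ of these receive weight $\Lambda_j$. Unmarked heavy vertices have weight $\Lambda$.

Call the two colour classes of the tree *sources* and *sinks*, and direct each edge from its source to its sink. Let $E_{ij}=2$ if $i\to j$ is an edge, and $E_{ij}=0$ otherwise. With $D_\lambda:=\operatorname{diag}(\lambda)$, put

$$W:=D_\lambda+E,\qquad Z:=D_\lambda^{-1}-D_\lambda^{-1}ED_\lambda^{-1}.$$

There is no directed path with two edges, so $(Z_{SS})^{-1}=W_{SS}$ for every vertex set $S$. Let $r_S,\ell_S\in\Re^n$ equal $W_{SS}\mathbf 1$ and $W_{SS}^T\mathbf 1$, respectively, on $S$, and zero elsewhere. Then

$$(Zr_S)_i=(Z^T\ell_S)_i=1\qquad(i\in S). \tag{4}$$

For $Y\in\Re^{n\times n}$ define

$$G(S):=\mathbf 1^Tr_S=\ell_S^T\mathbf 1=\sum_{i\in S}\lambda_i+2\,\#\{\text{edges in }S\},\qquad p_Y(S):=\ell_S^TYr_S.$$

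All values of $G$ lie in $h\mathbb Z$. If $S$ contains only light vertices, then $G(S)\le3n$ and $G(S)\equiv|S|\pmod 2$.

The function $p_Y$ is a multilinear polynomial of degree at most four in the indicator vector of $S$. For every such polynomial $f$, Möbius inversion and Parseval's identity show that

$$\text{the largest absolute coefficient of }f,\quad \max_{|S|\le4}|f(S)|,\quad \max_S|f(S)|,\quad (\text{mean of }f^2)^{1/2} \tag{5}$$

are within a factor $\mathrm{poly}$ of one another.

**Lemma 1** *Let $V$ consist of the centre and at least three legs. If $|p_Y(S)|\le\epsilon$ for all $S\subseteq V$ with $|S|\le4$, then $\|Y_{VV}\|_\infty\le\mathrm{poly}\cdot\epsilon$.*

**Proof** We work inside $V$ and write $\approx$ for equality up to $\mathrm{poly}\cdot\epsilon$. A *cell* $\alpha$ is a vertex or an edge. It has a tail $\alpha^-$ and a head $\alpha^+$, which coincide for a vertex, and a weight $w_\alpha:=W_{\alpha^-\alpha^+}\in[1,2\Lambda]$. The coefficient in $p_Y$ of the monomial indexed by $S$ is

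$$\sum_{\alpha\cup\beta=S}w_\alpha w_\beta Y_{\alpha^+\beta^-}\approx0. \tag{6}$$

Call two vertices *distant* if they are distinct and not adjacent. Singletons in (6) give $Y_{ii}\approx0$, and distant pairs give $Y_{ij}+Y_{ji}\approx0$. If $a\to b$ is an edge and $j$ is distant from both ends, then $S=\{a,b,j\}$ gives $Y_{bj}+Y_{ja}\approx0$. Hence $Y_{aj}\approx Y_{bj}$ and $Y_{ja}\approx Y_{jb}$.

Thus either index of $Y_{ij}$ may slide along an edge, as long as the indices stay distant. By sliding them away from each other we reach two different leaves. These can be interchanged by using a third leaf. After $O(n)$ slides we obtain $Y_{ij}\approx Y_{ji}$. Therefore $Y_{ij}\approx0$ for all distant $i,j$.

Now let $a\to b$ be an edge. If neither end is a leaf, there are further edges $a\to b'$ and $a'\to b$. The set $S=\{a,b,a',b'\}$ gives $Y_{ba}+Y_{b'a'}\approx0$, so $Y_{ba}\approx0$.

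If one end is a leaf, let $S$ be the three-vertex path containing this edge. For any edge $i\to j$, the entry $Y_{ij}$ occurs in (6) only for $S=\{i,j\}$. So the only entry in our relation that is not yet controlled is $Y_{ba}$, and its coefficient is at least one. Again $Y_{ba}\approx0$. In both cases, $S=\{a,b\}$ finally gives $Y_{ab}\approx0$. $\square$

The next lemma lets us adjust $G$ exactly by means of marked vertices.

**Lemma 2** *If $t\in\Re^{s+1}$, $y\in h\mathbb Z$ and $|\nu^Tt-y|\le\Lambda$, then there is $t'\in\mathbb Z^{s+1}$ with $\nu^Tt'=y$ and $\|t'-t\|\le2s+2$.*

**Proof** The fractional part of $(y-\sum_{j\ge1}\Lambda_j\lfloor t_j\rfloor)/\Lambda$ has the form $\sum_{j=1}^s\beta_j2^{-j}$ with $\beta_j\in\{0,1\}$. Put $t'_j:=\lfloor t_j\rfloor+\beta_j$ for $j\ge1$. The equation $\nu^Tt'=y$ then defines an integer $t'_0$. We have $|t'_j-t_j|\le1$ for $j\ge1$, and hence $|t'_0-t_0|\le s+2$. $\square$

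Fix an integer $d$ with $|d|\le2^m$, which will be the degree of our pairs. Put

$$\chi(y):=\sum_{S:\,G(S)<y}(-1)^{|S|},\qquad k_0:=\lfloor50s\,\nu^T\mathbf 1/\Lambda\rfloor=O(s^2).$$

**Lemma 3** *There is $\theta\in h\mathbb Z\cap[k_0\Lambda,(k_0+2)\Lambda]$ such that $(\chi(\theta)-d)(\chi(\theta+h)-d)\le0$.*

**Proof** For a uniformly random set $X$ of light vertices, $G(X)$ has variance $O(n)$. By Chebyshev's inequality, some integer value is taken by at least $2c\,2^{m+n_1}/\sqrt n$ such sets, where $c>0$ is absolute. Their cardinalities all have the same parity. Let $\psi(y)$ be the sum of $(-1)^{|X|}$ over the light sets with $G(X)<y$. Considering the jump of $\psi$ at this value, we find an integer $y\in[0,\Lambda]$ with

$$|\psi(y)|\ge c\,2^{m+n_1}/\sqrt n.$$

Let $k\in\{k_0,k_0+1\}$. A set counted in $\chi(k\Lambda+y)$ has a heavy part $U$ with $|U|\le k$. Call $U$ *plain* if it consists of exactly $k$ vertices of weight $\Lambda$, no two adjacent and none adjacent to the centre. Only $O(s^2)$ heavy vertices have another weight or are adjacent to the centre. Hence, among the heavy sets of size at most $k$, the fraction that are not plain is $O(s^4/n_1)=o(n^{-1/2})$.

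Each plain $U$ contributes $(-1)^k\psi(y)$, and any other $U$ contributes at most $2^{m+n_1}$ in absolute value. So

$$\chi(k\Lambda+y)=(1+o(1))(-1)^k\psi(y)\,\#\{\text{plain }U\}.$$

The values for $k=k_0$ and $k=k_0+1$ have opposite signs and exceed $2^m$ in absolute value. The claim follows by passing from one argument to the other in steps of $h$. $\square$

With this $\theta$, define

$$M_0:=\theta^{-1}\mathbf 1\mathbf 1^T-Z,\qquad \mathcal B:=\{M:\|M-M_0\|_\infty\le\delta\}.$$

Every $M\in\mathcal B$ has negative diagonal and positive off-diagonal entries, with absolute values in $[1/(2\theta),3]$.

For $M\in\mathcal B$, put $\tilde Z:=\theta^{-1}\mathbf 1\mathbf 1^T-M$. By the Neumann series, $\det\tilde Z_{SS}>0$ and $\|(\tilde Z_{SS})^{-1}-W_{SS}\|_\infty\le\mathrm{poly}\cdot\delta$. Define $\tilde r_S$, $\tilde\ell_S$ and $G_M(S)$ like $r_S$, $\ell_S$ and $G(S)$, with $(\tilde Z_{SS})^{-1}$ in place of $W_{SS}$. Then $\tilde r_S\ge1/2$ on $S$, and

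$$G_{M_0+\tau Y}(S)=G(S)+\tau p_Y(S)+O(\mathrm{poly}\cdot\tau^2)\qquad(\|Y\|_\infty\le1,\ 0\le\tau\le\delta), \tag{7}$$

$$\det(-M_{SS})=\det(\tilde Z_{SS})\,(1-G_M(S)/\theta). \tag{8}$$

We call $\{S:G_M(S)<\theta\}$ the *pattern* of $M$.

**Lemma 4** *A matrix $M\in\mathcal B$ belongs to $\mathcal R_n$ if and only if $G_M(S)\ne\theta$ for all $S$. In that case its degree is the sum of $(-1)^{|S|}$ over its pattern.*

**Proof** If $G_M(S)=\theta$, let $u=\tilde r_S$. Then $v=Mu$ vanishes on $S$ and is positive elsewhere, so $x=v-u$ is a nonzero root of $x^+-Mx^-$.

Otherwise all principal minors of $M$ are nonzero by (8). If $x^+-Mx^-=q$ and $u=x^-$ has support $S$, then $-M_{SS}u_S=q_S$. On $S$, this means

$$u=(\tilde Z_{SS})^{-1}q_S+\frac{\tilde\ell_S^Tq}{\theta-G_M(S)}\,\tilde r_S. \tag{9}$$

For $q=0$ we get $x=0$. For $q=\mathbf 1$ we get $u=\theta\tilde r_S/(\theta-G_M(S))$, which is positive on $S$ exactly when $S$ is in the pattern. In that case $v=\mathbf 1+Mu$ is positive off $S$. So each set in the pattern gives one solution, lying in an open orthant. Its Jacobian determinant $\det M_{SS}$ has sign $(-1)^{|S|}$ by (8). $\square$

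## 4 Components of the Special Pairs

Call a matrix *normalized* if its first row and first column equal those of $M_0$. Call $M\in\mathcal B$ *compatible* if

$$\pm(G_M(S)-\theta)\ge0\quad\text{whenever}\quad G(S)=\theta\pm h.$$

We shall show that these inequalities keep a normalized matrix away from the boundary of $\mathcal B$. The following averaging lemma converts such one-sided inequalities into two-sided estimates.

**Lemma 5** *Let $H$ be a heavy leg and $V$ its complement. Let $\|Y\|_\infty\le2$ and $\hat Y_{ij}:=Y_{ij}/(M_0)_{ij}$. There is a polynomial $f$ of degree at most four in the indicator vector of $S\subseteq V$ with the following properties.*

(a) *Let $\epsilon\ge h$, and let $S\subseteq V$ have at most four heavy vertices. Suppose that $\pm p_Y(S\cup U)\ge-\epsilon$ for all sets $U$ of marked vertices of $H$ with $G(S\cup U)=\theta\pm h$. Then $|f(S)|\le\mathrm{poly}\cdot\epsilon$.*

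(b) *For all $i,j,k,l\in V$,*

$$|\hat Y_{ij}-\hat Y_{il}-\hat Y_{kj}+\hat Y_{kl}|\le\mathrm{poly}\cdot\max_{S\subseteq V,\,|S|\le4}|f(S)|.$$

**Proof** For $t\in\{0,\dots,100s\}^{s+1}$, let $U_t$ be a uniformly random set of marked vertices of $H$ with exactly $t_j$ vertices of weight $\Lambda_j$. For $S\subseteq V$, the vertices of $U_t$ are isolated in $S\cup U_t$, so $G(S\cup U_t)=G(S)+\nu^Tt$. The probability that one given marked vertex lies in $U_t$ is linear in $t$, and for two given vertices it is quadratic. Hence

$$\Phi_S(t):=\mathbb E[p_Y(S\cup U_t)]=p_Y(S)+\ell_S^Tu(t)+v(t)^Tr_S+\varphi(t).$$

Here $u,v$ are linear maps and $\varphi$ is a quadratic polynomial with $\varphi(0)=0$. They do not depend on $S$, and their coefficients are bounded by $\mathrm{poly}$. We use this formula to define $\Phi_S(t)$ for all real $t$.

Put $t^0:=(\theta/\Lambda,0,\dots,0)^T$ and $\sigma:=1-G(S)/\theta$, and define $f(S):=\Phi_S(\sigma t^0)$. Write $\varphi(\sigma t^0)=c_1\sigma+c_2\sigma^2$, and set

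$$D:=\operatorname{diag}(u(t^0)-c_2\mathbf 1/\theta),\qquad D':=\operatorname{diag}(v(t^0)).$$

By (4), both $M_0r_S$ and $M_0^T\ell_S$ equal $-\sigma$ on $S$. Therefore

$$f(S)=p_{Y-DM_0-M_0D'}(S)+(c_1+c_2)\sigma. \tag{10}$$

In particular, $f$ has degree at most four and $f(\emptyset)=c_1+c_2$. Applying Lemma 1 to (10) bounds $|\hat Y_{ij}-D_{ii}-D'_{jj}|$, for $i,j\in V$, by the right-hand side of (b). This proves (b).

For (a), let $\Pi$ be the hyperplane $\nu^Tt=\theta-G(S)$, and let $t^*\in\Pi$ have $t^*_j=50s$ for $j\ge1$. Since $G(S)\le7\Lambda$ and $|\theta-50s\,\nu^T\mathbf 1|\le2\Lambda$, we have $|t_0^*-50s|\le9$. Let $\mu$ be the maximum of $|\Phi_S|$ on the ball in $\Pi$ with centre $t^*$ and radius $\rho:=36s$, and let it be attained at $t$. We treat the case $\Phi_S(t)=\mu$; the other sign is symmetric.

Lemma 2 gives an integer vector $t'$ with $\nu^Tt'=\theta-G(S)-h$ and $\|t'-t\|\le2s+2$. Its entries lie in $[0,100s]$, so the hypothesis yields $\Phi_S(t')\le\epsilon$. Increasing $t'_0$ by $h/\Lambda$ gives a point $t''\in\Pi$ with

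$$\Phi_S(t'')\le\mathrm{poly}\cdot\epsilon,\qquad\|t''-t\|\le\rho/12.$$

In orthonormal coordinates $z$ on $\Pi$ centred at $t^*$, write $\Phi_S=a_0+a^Tz+z^T\Gamma z$ with $\Gamma$ symmetric. Comparing the values at $0$ and $\pm z$ shows that $|a_0|\le\mu$, $\|a\|\le\mu/\rho$, and $\Gamma$ has spectral norm at most $2\mu/\rho^2$. Hence

$$|\Phi_S(t'')-\Phi_S(t)|\le\Big(\frac1{12}+\frac4{12}+\frac2{144}\Big)\mu\le\frac\mu2.$$

It follows that $\mu\le\mathrm{poly}\cdot\epsilon$. The point $\sigma t^0$ lies in $\Pi$ within distance $\mathrm{poly}$ of $t^*$, so the same coefficient bounds give $|f(S)|\le\mathrm{poly}\cdot\epsilon$. $\square$

**Lemma 6** *Every normalized compatible $M\in\mathcal B$ satisfies $\|M-M_0\|_\infty<\delta$.*

**Proof** Otherwise $M=M_0+\delta Y$, where $\|Y\|_\infty=1$ and the first row and column of $Y$ vanish. Choose $i,j$ with $|Y_{ij}|=1$, and a heavy leg $H$ containing neither of them. By compatibility, (7) and $h=\delta^2$, we have $\pm p_Y(T)\ge-\mathrm{poly}\cdot\delta$ whenever $G(T)=\theta\pm h$. Lemma 5(a) gives $|f(S)|\le\mathrm{poly}\cdot\delta$ for all $S\subseteq V$ with $|S|\le4$. Lemma 5(b) with $k=l=1$ then gives $1\le\mathrm{poly}\cdot\delta$, which is false for large $n$. $\square$

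**Lemma 7** *Let $M\in\mathcal B\cap\mathcal R_n$ be compatible. For every $q\ne0$, the equation $x^+-Mx^-=q$ has at least $2^m/\mathrm{poly}$ isolated solutions.*

**Proof** We may assume that $\|q\|_\infty=|q_i|=1$. Apply Lemma 5 to a heavy leg not containing $i$ and to $Y:=\operatorname{diag}(q)Z$. By (4), $p_Y(S)=\ell_S^Tq$. Choose $k,l\in V$ such that $i,k,l$ are pairwise distant. Then $Y_{il}=Y_{ki}=Y_{kl}=0$ and $|Y_{ii}|=1/\lambda_i$. By Lemma 5(b), some $S_0\subseteq V$ with $|S_0|\le4$ has $|f(S_0)|\ge1/\mathrm{poly}$.

Consider the polynomial $X\mapsto f((S_0\setminus K)\cup X)$ on subsets of $K$. By (5), its mean square is at least its squared maximum divided by $\mathrm{poly}$. So its absolute value is at least $1/\mathrm{poly}$ for at least $2^m/\mathrm{poly}$ sets $X$.

For each such $X$, the hypothesis of Lemma 5(a) must fail with $\epsilon=\sqrt\delta$. We obtain a set $T$ and a choice of sign with

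$$T\cap K=X,\qquad G(T)=\theta\pm h,\qquad \pm\ell_T^Tq<-\sqrt\delta.$$

Compatibility, Lemma 4 and (7) give $0<\pm(G_M(T)-\theta)\le\mathrm{poly}\cdot\delta$. Since $\|\tilde\ell_T-\ell_T\|\le\mathrm{poly}\cdot\delta$, it follows that

$$\frac{\tilde\ell_T^Tq}{\theta-G_M(T)}\ge\frac1{\mathrm{poly}\cdot\sqrt\delta}.$$

Define $u$ by (9) on $T$ and by zero elsewhere. Its entries on $T$ are at least $1/(\mathrm{poly}\cdot\sqrt\delta)$. The vector $v=q+Mu$ vanishes on $T$. It is positive elsewhere, because the off-diagonal entries of $M$ are at least $1/(2\theta)$. Thus $x=v-u$ is a solution in an open orthant, with nonsingular Jacobian. Different sets $X$ give different orthants. $\square$

Lemma 6 concerns only normalized matrices. A path of pairs could still try to escape through unbounded scalings or a singular $P$. We now exclude this.

**Lemma 8** *Let $M^*\in\mathcal B\cap\mathcal R_n$ be normalized and compatible, and let $\mathcal C$ be its component in $\mathcal R_n$. Let $\mathcal K$ be the set of normalized matrices in $\mathcal B\cap\mathcal R_n$ with the same pattern as $M^*$. For every pair in $\mathcal C$, the matrix $P$ is nonsingular and*

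$$P^{-1}Q=DMD' \tag{11}$$

*for some $M\in\mathcal K$ and positive diagonal matrices $D,D'$.*

**Proof** Let $\mathcal U$ be the set of all pairs of the form (11). The members of $\mathcal K$ are compatible, so by Lemmas 4 and 6 the set $\mathcal K$ is open among normalized matrices. A matrix whose first row and column have the signs of those of $M_0$ has exactly one normalized positive diagonal scaling, and this depends continuously on the matrix. Hence $\mathcal U$ is open.

Put $N:=\operatorname{adj}(P)Q$, and let $\Sigma$ be the algebraic set of pairs for which $N$ has a zero row or column. It has codimension at least two, as three cases show.

- For fixed nonsingular $P$, the condition on $Q$ has codimension $n$.
- The matrices $P$ of rank at most $n-2$ have codimension four.
- The matrices $P$ of rank $n-1$ have codimension one, and $\operatorname{adj}(P)=yz^T$ with $Py=0$. The pair lies in $\Sigma$ only if some $z^TQe_j$ or some $y_i$ vanishes. The first is a nontrivial condition on $Q$. The second says that $n-1$ columns of $P$ are dependent, which has codimension two.

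Consequently $\mathcal C\setminus\Sigma$ is connected and dense in $\mathcal C$.

We claim that $\mathcal U$ is closed in $\mathcal R_n\setminus\Sigma$. Let pairs $(P_k,Q_k)\in\mathcal U$ converge to $(P,Q)\in\mathcal R_n\setminus\Sigma$. Passing to a subsequence, the corresponding $M_k\in\mathcal K$ converge to a normalized $M\in\mathcal B$. The entrywise quotient of $N_k$ by $M_k$ has rank one, and its entries have one sign. Its limit has rank at most one and has no zero row or column, so it has no zero entry. Thus $N=\pm DMD'$ with positive diagonal $D,D'$.

Since $M_{11}M_{23}-M_{13}M_{21}<0$, the rank of $N$ is at least two. So $P$ is nonsingular, and $P^{-1}Q=\lim P_k^{-1}Q_k$ is a positive diagonal scaling of $M$. It follows that $M\in\mathcal R_n$. By Lemma 4 and continuity, $M\in\mathcal K$. This proves the claim, and therefore $\mathcal C\setminus\Sigma\subseteq\mathcal U$.

Each entry of $N$ now has a constant strict sign on $\mathcal C\setminus\Sigma$, and so does not change sign on $\mathcal C$. It is affine in each entry of $P$ and $Q$ separately, hence harmonic. By the minimum principle it has no zero in $\mathcal C$. Thus $\mathcal C\cap\Sigma=\emptyset$. $\square$

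## 5 Number of Components

**Theorem 2** *For $n\ge12$, the set $\mathcal R_n$ has at most $2^{n^3}$ components.*

**Proof** Warren [16, Theorems 2 and 3] proved the following. If $l\ge k$, the set where $l$ real polynomials of degree at most $a$ in $k$ variables are all nonzero has at most $2(4eal/k)^k$ components.

The pairs with $P$ nonsingular and all principal minors of $P^{-1}Q$ nonzero form a dense subset of $\mathcal R_n$. The nonsingular matrices have two components. Taking $k=n^2$, $a=n$ and $l=2^n$, we obtain at most $4(4e/n)^{n^2}2^{n^3}\le2^{n^3}$ components. $\square$

For the lower bound we need many patterns of degree $d$ near $M_0$. Let $\bar g$ be the mean of $G$ over the subsets of $K$, and put

$$\mathcal X:=\{X\subseteq K:\ X\neq\emptyset,\ |G(X)-\bar g|\le n_1/8\}.$$

Changing one element of $X\subseteq K$ changes $G(X)$ by at most $7$. By the bounded differences inequality [10], the fraction of subsets of $K$ outside $\mathcal X$ is at most $2^{-m}+2\exp(-2(n_1/8)^2/(49m))\le h$.

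Let $\mathcal Y$ be the set of matrices supported on $K\times K$, with entries in $[0,1]$, such that $p_Y(X)\notin\mathbb Z$ for all $X\in\mathcal X$.

**Lemma 9** *The vector $(\lfloor p_Y(X)\rfloor)_{X\in\mathcal X}$ takes at least $2^{m^3-O(m^2s)}$ values on $\mathcal Y$.*

**Proof** Choose the $m^2$ entries of $Y_{KK}$ independently and uniformly in $[0,1]$. Then $Y\in\mathcal Y$ almost surely. The coefficient matrix $\ell_Xr_X^T$ of the linear form $Y\mapsto p_Y(X)$ is integral and has support $X\times X$. Any two of these matrices are therefore linearly independent. Computing Fourier coefficients shows that the fractional parts $\xi_X$ of $p_Y(X)$ are uniform and pairwise independent.

Put $\zeta:=2^{-m}h^{-3}$. Let $\mathbb E_0f$ be the mean of a function $f$ over the subsets of $K$, and define

$$\mathbb E_+f:=\frac{2^{-m}}\zeta\sum_{X\in\mathcal X:\ \xi_X<\zeta}f(X),\qquad \mathbb E_-f:=\frac{2^{-m}}\zeta\sum_{X\in\mathcal X:\ \xi_X>1-\zeta}f(X).$$

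For a monomial $f$, the random variable $\mathbb E_\pm f$ has mean within $h$ of $\mathbb E_0f$ and variance at most $h^3$. By Chebyshev's inequality and a union bound, with probability at least $1/2$,

$$|\mathbb E_\pm f-\mathbb E_0f|\le2h\quad\text{for all monomials }f\text{ of degree at most }8. \tag{12}$$

Let $Y$ satisfy (12), and let $Y'\in\mathcal Y$ give the same vector of integer parts. Put $p:=p_{Y'-Y}$ and $\mu:=\|Y'-Y\|_\infty$. Then $p\ge-\zeta$ on the sets counted by $\mathbb E_+$, and $p\le\zeta$ on those counted by $\mathbb E_-$. Since $\mathbb E_\pm1\le2$, (12) gives

$$\mathbb E_+|p|\le\mathbb E_+p+4\zeta\le\mathbb E_-p+4\zeta+\mathrm{poly}\cdot h\mu\le6\zeta+\mathrm{poly}\cdot h\mu.$$

Lemma 1 with $V=K$, together with (5) and (12), now yields

$$\mu^2\le\mathrm{poly}\cdot\mathbb E_0p^2\le\mathrm{poly}\cdot(\mathbb E_+p^2+h\mu^2)\le\mathrm{poly}\cdot(\mu\zeta+h\mu^2).$$

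Hence $\mu\le\mathrm{poly}\cdot\zeta$. So every fibre that contains a matrix satisfying (12) has volume at most $(\mathrm{poly}\cdot\zeta)^{m^2}$. These fibres cover volume at least $1/2$, which proves the bound. $\square$

Let $\mathcal W:=\{S:G(S)=\theta\}$. If $p_Y$ has no zero on $\mathcal W$, put

$$\chi_Y:=\chi(\theta)+\sum_{S\in\mathcal W:\ p_Y(S)<0}(-1)^{|S|}.$$

By (7) and Lemma 4, this is the degree of $M_0+\tau Y$ for all small $\tau>0$.

**Lemma 10** *The matrices $Y$ for which $p_Y$ has no zero on $\mathcal W$ and $\chi_Y=d$ give at least $2^{m^3-O(m^2s)}$ different vectors $(\operatorname{sign}p_Y(S))_{S\in\mathcal W}$.*

**Proof** We record the integer parts of Lemma 9 on a subfamily $\mathcal F$ of $\mathcal W$, and use the remaining sets to adjust the degree.

First, every affine function of the indicator vector of $S$ agrees on $\mathcal W$ with some $p_Y$. Indeed, by (4) the indicator of $j\in S$ is obtained from $Y=Ze_je_j^T/\lambda_j$ if $j$ is a sink, and from $Y=e_je_j^TZ/\lambda_j$ if $j$ is a source. The constant $1$ is obtained from $Y=Z/\theta$.

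By Lemma 3 there is $\varsigma\in\{-1,1\}$ with

$$\varsigma(\chi(\theta)-d)\ge0\ge\varsigma(\chi(\theta+h)-d). \tag{13}$$

Put $g:=\lfloor\bar g+n_1/4\rfloor$. Apply Lemma 2 at the point $t$ with $\nu^Tt=\theta-g$ and $t_j=50s$ for $j\ge1$. This gives a set $U$ of marked vertices of one heavy leg with $G(U)=\theta-g$, containing between $40s$ and $60s$ vertices of each weight. Since $3\Lambda_0=2\Lambda_1$, we can change the parity of $|U|$ without changing $G(U)$. We arrange that $(-1)^{|U|+g}=\varsigma$.

Let $\mathcal F$ consist of the sets in $\mathcal W$ whose heavy part is $U$. The light part of such a set has $G$-value $g$. Therefore

$$(-1)^{|S|}=\varsigma\qquad(S\in\mathcal F). \tag{14}$$

The auxiliary leg has $\lfloor n_1/2\rfloor$ vertices at even distance from the centre. Select $s$ of them, $z_0,\dots,z_{s-1}$, and put $\operatorname{val}(S):=\sum_{j:\,z_j\in S}2^j$. Given $X\in\mathcal X$ and an integer $0\le l<2^s$, form $S_{X,l}$ as follows. Take $X\cup U$, add the vertices $z_j$ that encode $l$, and add other auxiliary vertices at even distance until the light part has $G$-value $g$. This is possible because $n_1/8-1\le g-G(X)\le3n_1/8$. Thus $S_{X,l}\in\mathcal F$.

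Now take $Y^0\in\mathcal Y$, and choose $Y^1$ with $p_{Y^1}=p_{Y^0}-\operatorname{val}$ on $\mathcal W$. No vertex of $S_{X,l}\setminus K$ is adjacent to $K$, so

$$p_{Y^1}(S_{X,l})=p_{Y^0}(X)-l\ne0.$$

Since $0\le p_{Y^0}(X)\le G(X)^2<2^s$, the signs of these numbers determine every $\lfloor p_{Y^0}(X)\rfloor$.

Choose $Y^2$ such that, on $\mathcal W$, $p_{Y^2}(S)$ is the Hamming distance between the heavy part of $S$ and $U$. This is zero on $\mathcal F$ and positive on $\mathcal W\setminus\mathcal F$. The matrices $\ell_Sr_S^T$, $S\in\mathcal W$, are nonzero and pairwise nonproportional. So a small generic perturbation of $Y^1$ keeps the signs on the sets $S_{X,l}$, makes $p_{Y^1}$ nonzero on $\mathcal F$, and makes the ratios $p_{Y^1}/p_{Y^2}$ distinct on $\mathcal W\setminus\mathcal F$.

Along the line $Y=Y^1+\tau Y^2$, the signs on $\mathcal F$ are constant and the other signs change one at a time. Hence $\chi_Y$ moves in steps of $\pm1$. Let $N_+$ and $N_-$ count the positive and negative signs on $\mathcal F$. By (14),

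$$\chi_Y=\chi(\theta)+\varsigma N_-\quad(\tau\to+\infty),\qquad \chi_Y=\chi(\theta+h)-\varsigma N_+\quad(\tau\to-\infty).$$

By (13), $d$ lies between these two values. So $\chi_Y=d$ on some open interval of $\tau$. The resulting sign vector determines the integer parts associated with $Y^0$, and Lemma 9 completes the proof. $\square$

We can now prove the main result.

**Theorem 3** *There are absolute constants $C$ and $n_0$ with the following property. For every $n\ge n_0$ and every integer $d$ with $|d|\le2^{n-Cn^{2/3}}$, the set $\mathcal R_n$ has at least*

$$2^{\,n^3-Cn^{8/3}}$$

*components of degree $d$ such that, for every pair in these components and every $b\ne0$, equation (1) has at least $2^{\,n-Cn^{2/3}}$ isolated solutions.*

**Proof** For $C\ge8$ we have $|d|\le2^m$, so the preceding construction applies. Take one matrix $Y$ for each sign vector in Lemma 10. For small $\tau>0$, the matrix $M_0+\tau Y$ lies in $\mathcal B\cap\mathcal R_n$, is compatible, and has the pattern

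$$\{S:G(S)<\theta\}\cup\{S\in\mathcal W:p_Y(S)<0\}.$$

Its normalized scaling $M^*$ tends to $M_0$ as $\tau\to0$, so we may assume that $M^*\in\mathcal B$. Positive diagonal scalings preserve the signs of principal minors. By (8) and Lemma 4, $M^*$ has the same pattern, is compatible, and has degree $d$.

By Lemma 8, the signs of the principal minors of $P^{-1}Q$ are constant on the component of $M^*$. Different sign vectors therefore give different components. For a pair of the form (11), the homeomorphism $y=D^{-1}x^+-D'x^-$ turns (1) into

$$y^+-My^-=D^{-1}P^{-1}b.$$

By Lemma 7, this has at least $2^m/\mathrm{poly}$ isolated solutions when $b\neq0$. Since $m=n-O(n^{2/3})$, both stated bounds follow. $\square$

**Remark 1** The leading terms of both exponents are optimal. For components, this is Theorem 2. For solutions, note that the solutions in a closed orthant form a convex set, so (1) has at most $2^n$ isolated solutions.

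**Remark 2** Each component in Theorem 3 contains an LCP matrix $M^*$. Together with the proof of Theorem 2, this shows that the $R_0$-matrices of order $n$ also have $2^{(1+o(1))n^3}$ components. The same count holds for their components of degree zero that consist entirely of Q-matrices, that is, of matrices whose LCP is solvable for every $q$.

For $d=0$, the components may instead be chosen to contain pairs of the form $\{A,-I\}$. Indeed, each contains a pair with $B$ nonsingular, and left multiplication by the fixed matrix $-B^{-1}$ is a homeomorphism of $\mathcal R_n$ that preserves $P^{-1}Q$ and the absolute value of the degree.

## 6 Consequences for SAVE and the ERM Problem

Under Assumption A all scenarios lie in one component. Theorem 3 with $d=0$ therefore gives the following result.

**Corollary 1** *For every $n\ge n_0$ there are certifying pairs of degree zero with the following property. If a SAVE satisfies Assumption A and has such a pair as one observation, then $X^*(\omega)$ has at least $2^{n-Cn^{2/3}}$ isolated points for every $\omega$ with $b(\omega)\ne0$.*

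A certifying observation also supplies the solvability needed for the robustness of the ERM problem.

**Theorem 4** *Let Assumption A hold with $\Omega$ compact, and let one observation be certifying. Then there is $\eta>0$ such that*

$$\mathbb E[\operatorname{dist}(x,X^*(\omega))]\le\eta\sqrt{\Theta(x)}\qquad\text{for all }x\in\Re^n.$$

**Proof** By compactness there are $\alpha,\beta>0$ with $\|A(\omega)x+B(\omega)|x|\|\ge\alpha\|x\|$ and $\|b(\omega)\|\le\beta$ for all $x$ and $\omega$. The sets $X^*(\omega)$ are nonempty, have a closed graph, and lie in the ball of radius $\beta/\alpha$. So the distance is lower semicontinuous in $\omega$, hence measurable. Also $\sqrt{\Theta(x)}\ge\alpha\|x\|-\beta$. Thus $\Theta$ attains its minimum, and

$$\operatorname{dist}(x,X^*(\omega))\le\big(\sqrt{\Theta(x)}+2\beta\big)/\alpha.$$

This proves the claim if $\min\Theta>0$.

Suppose that $\min\Theta=0$. Let $T(\omega):=[A(\omega),B(\omega),b(\omega)]$, and partition the square root of $\mathbb E[T(\omega)^TT(\omega)]$ as $[\hat A,\hat B,\hat b]$. Then

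$$\sqrt{\Theta(x)}=\|\hat Ax+\hat B|x|-\hat b\|,\qquad \|\hat Ax+\hat B|x|\|\ge\alpha\|x\|.$$

Xie, Qi and Han [17, Theorem 3.13] proved that, for a solvable rectangular AVE whose homogeneous equation has only the zero solution, the distance to the solution set is globally bounded by a constant times the residual. So there is $\eta>0$ such that every $x$ is within $\eta\sqrt{\Theta(x)}$ of a zero of $\Theta$. This zero belongs to $X^*(\omega)$ almost surely, which gives the claim. $\square$

## 7 Conclusions

For continuous connected families of $R_0$ pairs, one observation guarantees the solvability of all scenarios exactly when it lies outside the component $\mathcal N_n$. In high dimension, the degree misses $2^{(1+o(1))n^3}$ certifying components, including components on which every equation with a nonzero right-hand side has $2^{(1-o(1))n}$ isolated solutions. Our construction needs $n$ to be very large, and we have not tried to optimize $n_0$ or the error terms. The smallest order of a certifying pair of degree zero and the complexity of deciding membership in $\mathcal N_n$ are not settled here.
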